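\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fla}{f_\lambda}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Matrix Factorization for Trace Norm Regularization\\
at Width Linear in the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trace norm regularized problems over $n\times m$ matrices are often solved by gradient descent on two factors with $r$ columns. Ciliberto, Stamos and Pontil gave a global guarantee for $r\ge\min(n,m)$, together with a meta-algorithm that adds one column at a time. For a loss with condition number $\kappa$ and a solution of rank $r_*$, later work lowered the requirement to $r>(\kappa-1)^2r_*/4$, and showed that spurious second order critical points occur below this width. We prove that $O(\kappa r_*)$ columns are nevertheless enough, with no change to the objective. For analytic or semi-algebraic losses, ordinary gradient descent at a fixed width $r\ge40\kappa r_*$ finds a global minimizer with probability arbitrarily close to one, if its random initial columns have small and sufficiently separated scales. The meta-algorithm stops at an exact solution with at most $\lceil4\kappa r_*\rceil$ columns, deterministically, and this bound is optimal up to a factor $4+o(1)$. We also give a global iteration bound. The results need smoothness only along rank one directions, and they persist when strong convexity is replaced by quadratic growth.
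\end{abstract}

\section{Introduction}

The trace norm is the standard convex penalty for learning a matrix of low rank. In large problems the unknown is usually stored as a product $AB^\top$ of two factors with $r$ columns, and the penalty is replaced by the squared Frobenius norms of the factors \cite{srebro,bm}. The width $r$ determines the memory and the cost of an iteration. The factorized problem is not convex, so one would like to know how small $r$ can be if a local method is still to solve the original problem.

Ciliberto, Stamos and Pontil \cite{csp} gave a criterion that recognizes the global minimizers among the critical points. Their main theorem asserts that randomly initialized gradient descent (GD) finds one when $r\ge\min(n,m)$. They deduce the same bound for a meta-algorithm that enlarges the factors until the criterion is met. They leave open when the criterion is met at a width close to the rank $r_*$ of the solution, and how many iterations this takes.

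The best later guarantees that we know for this objective describe its landscape. For a smooth and strongly convex loss with condition number $\kappa$, Ouyang, Pong and Yue \cite{opy} proved that all second order critical points are global minimizers when $r\ge r_*$ and $r>(\kappa-1)^2r_*/4$. They also proved that this threshold is exact when $r+r_*\le\min(n,m)$. The same threshold was found earlier by Zhang \cite{zhang} for semidefinite problems; see also McRae and Zhang \cite{mz}. An argument that excludes all spurious points therefore cannot improve on the factor $\kappa^2$.

In this paper we replace $\kappa^2$ by $\kappa$. We allow spurious points to exist and show that the method passes below their level before it runs out of columns. This is proved both for GD at a fixed width and for the meta-algorithm. It yields the following widths.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Width & Reference\\
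\hline
GD from a generic point; meta-algorithm & $\min(n,m)$ & \cite{csp}\\
Any second order critical point & $>(\kappa-1)^2r_*/4$ & \cite{opy}\\
GD from columns of separated scales & $\lceil40\kappa r_*\rceil$ & Thm.~\ref{thm:gd}\\
Meta-algorithm & $\lceil4\kappa r_*\rceil$ & Thm.~\ref{thm:meta}\\
Meta-algorithm, worst case lower bound & $(1-o(1))\kappa r_*$ & Thm.~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
The first line needs no condition number. The last line shows that any bound for the meta-algorithm in terms of $r_*$ does need one.

Sec.~\ref{sec:setting} fixes the setting. Sec.~\ref{sec:analysis} contains the upper bounds and Sec.~\ref{sec:example} the lower bound. All proofs are in the Appendix.

\section{Background and Problem Setting}\label{sec:setting}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, $|\cdot|$ for the Euclidean norm, and $x_+=\max(x,0)$. For $\lambda>0$ we consider the minimization of
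\[
\fla(W)=\ell(W)+\lambda\|W\|_*,\qquad W\in\R^{n\times m},
\]
where $\ell$ is convex, differentiable and nonnegative. Let $W_*$ be a minimizer, $r_*$ its rank and $f_*=\fla(W_*)$. We exclude the trivial case in which $0$ is a minimizer, so $\ell(0)>f_*\ge0$.

\subsection{Smoothness and Growth}

Let $D(V,W)=\ell(V)-\ell(W)-\ip{\nabla\ell(W)}{V-W}$. Throughout the paper $L>0$ is a constant such that
\begin{equation}\label{eq:smooth}
D(W+H,W)\le\tfrac L2\|H\|_F^2\qquad\text{for all $W$ and all $H$ of rank one.}
\end{equation}
The Lipschitz constant of $\nabla\ell$ is an admissible value of $L$, but the best value can be much smaller.

\begin{definition}[Growth]\label{def:growth}
Let $V\neq0$ and $\mu\ge0$. The problem has \emph{growth $\mu$ at $V$ up to rank $r$} if at least one of the following two statements holds. In each, $W$ ranges over all matrices with $\rank(W)\le r$ and $\fla(W)\le\ell(0)$.
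\begin{itemize}
\item[(G1)] $D(V,W)\ge\frac\mu2\|V-W\|_F^2$.
\item[(G2)] $V$ minimizes $\fla$, and $\fla(W)-f_*\ge2\mu\|V-W\|_F^2$.
\end{itemize}
If $\mu>0$ we set $\kappa=L/\mu$.
\end{definition}

Condition (G1) is restricted strong convexity, anchored at $V$. It always holds with $\mu=0$. If $\ell$ is $\mu$-strongly convex, it holds for every $V$ and $r$, and $\kappa$ can be taken no larger than the usual condition number. An example is multi-task least squares with designs of full column rank. Condition (G2) is quadratic growth of $\fla$. It can hold when $\ell$ is constant along some rank one directions, as it is in matrix completion; see \cite{zhouso} for the related error bounds under strict complementarity.

\subsection{Matrix Factorization Approach}

We stack $A\in\R^{n\times r}$ and $B\in\R^{m\times r}$ into $Z\in\R^{(n+m)\times r}$ and put $W(Z)=AB^\top$. The factorized objective is
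\[
g_{\lambda,r}(Z)=\ell(W(Z))+\tfrac\lambda2\|Z\|_F^2\ \ge\ \fla(W(Z)).
\]
We write $g$ when the width is clear. At width $0$ the only point is the empty matrix, which is critical and has value $\ell(0)$. With $G=\nabla\ell(W(Z))$, define
\[
S(Z)=\begin{pmatrix}\lambda I&G\\G^\top&\lambda I\end{pmatrix},
\qquad \theta(Z)=(\|G\|-\lambda)_+ .
\]
Then $\nabla g(Z)=S(Z)Z$, and the least eigenvalue of $S(Z)$ is $\lambda-\|G\|$. We call $\theta(Z)$ the \emph{excess}. The criterion of \cite{csp} says that a critical point solves the convex problem exactly when its excess is zero.

By GD we always mean the iteration $Z_{t+1}=Z_t-\gamma\nabla g(Z_t)$ with $g(Z_0)<2\ell(0)$ and a fixed step
\begin{equation}\label{eq:step}
0<\gamma\le\frac1{100\Lambda},\qquad
\Lambda=\lambda+\|\nabla\ell(0)\|+2LR^2,\qquad R=4\sqrt{\ell(0)/\lambda}.
\end{equation}
These constants do not depend on the width. We address two questions.
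\begin{itemize}
\item {\bf Width.} Can GD or the meta-algorithm be guaranteed to solve the convex problem at widths where $g$ may have spurious second order critical points?
\item {\bf Cost.} How many gradient steps and singular vector computations are needed?
\end{itemize}

\section{Analysis}\label{sec:analysis}

The argument has three parts.
\begin{itemize}
\item (Prop.~\ref{prop:gap}) The suboptimality of a critical point is at most a piecewise linear function of its excess $\theta$. Each singular value of the solution contributes one term, which vanishes below a threshold.
\item (Prop.~\ref{prop:escape}) A new column lowers $g$ by a constant times $\theta^2/L$. This is elementary for the leading singular pair of the gradient. We prove that GD obtains it from a small generic column.
\item (Prop.~\ref{prop:count}) Each singular value can account for only $O(\kappa)$ such decreases, whatever its size.
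\end{itemize}

\begin{remark}[Related methods]
Increasing the rank along a leading eigenvector or singular pair goes back at least to \cite{journee,mishra}. With local optimization between the increments it is a conditional gradient method, with error $O(1/r)$ \cite{zys}. For an analogous method on measures, \cite{sfw} proves finite termination under a nondegeneracy condition, without a bound on the number of steps.

Under strong convexity, the greedy analyses of \cite{geco,as21} match a rank $s$ competitor within $\eps$ at rank $O(\kappa s\log(1/\eps))$, which does not give termination. For sparse vectors, T.~Zhang \cite{tzhang} uses the different scales of the coefficients to obtain recovery in $O(\kappa s\log\kappa)$ greedy steps. Our count is in that spirit and has no logarithm. Ranks linear in $\kappa$ are known for other algorithms, which modify singular value thresholding or add an adaptive regularizer \cite{liubarber,as22}.

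The idea that gradient dynamics from a small initialization imitates greedy rank increments is due to Li, Luo and Lyu \cite{lll}. What we add to it is a lower bound on the decrease obtained in each increment, with an absolute constant and without assumptions on eigenvalue gaps.
\end{remark}

\subsection{Critical Points and the Optimality Gap}

Let $Z$ be any point with $\theta=\theta(Z)>0$, and let $u,v$ be unit vectors with $u^\top Gv=\|G\|$. Appending the column $z=\sqrt{\theta/L}\,\binom{u}{-v}$ changes $W(Z)$ by $-(\theta/L)uv^\top$ and the penalty by $\lambda\theta/L$. So \eqref{eq:smooth} gives
\begin{equation}\label{eq:greedy}
f_*\le g([Z\ z])\le g(Z)-\frac{\theta^2}{2L}.
\end{equation}
We need a bound in the other direction. Suppose that the problem has growth $\mu$ at a matrix $V$ with singular values $\sigma_1\ge\dots\ge\sigma_s>0$. Put $\beta_i=\sigma_i$ under (G1) and $\beta_i=2\sigma_i$ under (G2), and define
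\begin{equation}\label{eq:psi}
\psi(\theta)=\sum_{i=1}^s\Big(\theta\beta_i-\frac\mu2\beta_i^2\Big)_+ .
\end{equation}

\begin{proposition}[The Excess Controls the Gap]\label{prop:gap}
Assume growth $\mu$ at $V$ up to rank $r$. If $Z$ has at most $r$ columns and $g(Z)\le\ell(0)$, then
\[
g(Z)-\fla(V)\le\psi(\theta(Z))+K_V\|\nabla g(Z)\|_F,
\qquad K_V=R+4\sum_{i=1}^s\sqrt{\sigma_i}+\frac{\mu R^3}{\lambda}.
\]
\end{proposition}

Maximizing each term of \eqref{eq:psi} over $\beta_i$ gives $\psi(\theta)\le s\theta^2/(2\mu)$. Together with \eqref{eq:greedy}, this is the usual estimate leading to geometric decay. However, the $i$-th term is comparable to its maximum only when $\theta$ is comparable to $\mu\beta_i$. Keeping the terms separate gives a finite count.

\begin{proposition}[Counting the Escapes]\label{prop:count}
Let $c>0$. Suppose that real numbers $\Delta_0,\dots,\Delta_r$ and $\theta_0,\dots,\theta_{r-1}\ge0$ satisfy
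\[
\Delta_k\le\psi(\theta_k),\qquad \Delta_{k+1}\le\Delta_k-c\,\theta_k^2\qquad(0\le k<r).
\]
Let $\vartheta\ge0$, with $\vartheta>0$ if $\mu=0$. If $cr\ge\sum_i\min(\beta_i/\vartheta,\,2/\mu)$, then $\Delta_r\le\psi(\vartheta)$. In particular, $\Delta_r\le0$ if $\mu>0$ and $cr\ge2s/\mu$.
\end{proposition}

Here a positive number divided by zero is $+\infty$.

\subsection{Escape Directions and Global Convergence}

GD does not take the step in \eqref{eq:greedy}. While a new column grows, the old columns also move, and they might cancel the excess before much has been gained. The next result rules this out. It makes no second order assumption on the critical point.

\begin{proposition}[Gain from a Small Generic Column]\label{prop:escape}
Let $(\bar Z_t)$ be a GD sequence of width $k\ge0$ with $\sum_t\|\bar Z_{t+1}-\bar Z_t\|_F<\infty$, whose limit $\bar Z$ has excess $\theta>0$. There is a proper linear subspace $E\subset\R^{n+m}$ such that, for every $\xi\notin E$ and every sufficiently small $\alpha>0$, the GD sequence $(Z_t)$ of width $k+1$ started at $[\bar Z_0\ \ \alpha\xi]$ satisfies
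\[
\lim_{t\to\infty}g(Z_t)\le g(\bar Z)-\frac{\theta^2}{20L}.
\]
\end{proposition}

The extra column is present from time zero. The proposition can therefore be applied to the columns of a single initial point, one after another. This gives our main result.

\begin{theorem}[Global Convergence at Width Linear in $\kappa$]\label{thm:gd}
Let $\ell$ be real analytic or semi-algebraic. Assume growth $\mu>0$ at $W_*$ up to rank $r$, where
\[
r\ge40\,\kappa\,r_* .
\]
Let $\xi_1,\dots,\xi_r\in\R^{n+m}$ be independent standard Gaussian vectors and let $\delta>0$. There are positive deterministic thresholds $\bar\alpha_1,\ \bar\alpha_2(\alpha_1),\ \dots,\ \bar\alpha_r(\alpha_1,\dots,\alpha_{r-1})$ with the following property. If $0<\alpha_k\le\bar\alpha_k$ for all $k$, then with probability at least $1-\delta$, GD on $g_{\lambda,r}$ started at $[\alpha_1\xi_1\ \cdots\ \alpha_r\xi_r]$ converges to a point $Z$ with
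\[
g_{\lambda,r}(Z)=\fla(W(Z))=f_*.
\]
\end{theorem}

The objective and the iteration are those of \cite{csp}. For $\kappa\ge162$ we have $40\kappa<(\kappa-1)^2/4$, so the theorem reaches widths at which spurious second order critical points occur \cite{opy}. The price is a condition on the initialization. The thresholds depend on the problem, on $\gamma$ and on $\delta$, and we do not estimate them. The methods of the next two subsections have no such parameters.

\subsection{The Stopping Rank of the Meta-algorithm}

The following is the meta-algorithm of \cite{csp} with explicit escape directions, without its random perturbations.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm 1.} Let $Z_0$ be the empty matrix. For $k=0,1,2,\dots$
\begin{enumerate}
\item If $\theta(Z_k)=0$, return $Z_k$.
\item Append to $Z_k$ the column $z$ of \eqref{eq:greedy}, or any column giving a value at least as low.
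\item Starting there, find a critical point $Z_{k+1}$ of $g_{\lambda,k+1}$ without increasing the value.
\end{enumerate}}}
\medskip

With an exact line search in Step 2, the constant $L$ need not be known. In Step 3 any accumulation point of GD will do, even a saddle point. If the algorithm returns $Z_k$, we set $Z_r=Z_k$ for $r>k$.

\begin{theorem}[Stopping Rank and Comparison with Low Rank Matrices]\label{thm:meta}
Assume growth $\mu\ge0$ up to rank $r$ at a matrix $V$ of rank $s$. Every run of Algorithm 1 has the following properties.
\begin{itemize}
\item[(i)] If $\vartheta>0$ and $r\ge2L\sum_i\min(\beta_i/\vartheta,\,2/\mu)$, then $g(Z_r)\le\fla(V)+\psi(\vartheta)$.
\item[(ii)] If $\mu>0$ and $r\ge4\kappa s$, then $g(Z_r)\le\fla(V)$.
\item[(iii)] If $\mu>0$, $V=W_*$ and $r\ge4\kappa r_*$, the algorithm returns a factorization of a minimizer of $\fla$ with at most $\lceil4\kappa r_*\rceil$ columns.
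\end{itemize}
\end{theorem}

The bound in (iii) involves neither the dimensions, nor the singular values of $W_*$, nor a target accuracy. It improves on the landscape threshold once $4\kappa<(\kappa-1)^2/4$, which holds for $\kappa\ge18$. Part (ii) does not require a low rank solution. For a strongly convex loss it says that stage $\lceil4\kappa s\rceil$ is at least as good as the \emph{global} minimum of $g_{\lambda,s}$, for every $s$ at once. For $\mu=0$, part (i) reduces to the known conditional gradient bound $2L\|V\|_*^2/r$.

In the other version of the meta-algorithm in \cite{csp}, the new column is random. Suppose that $\ell$ is analytic or semi-algebraic, that GD is used in Step 3, and that each new column is a sufficiently small multiple of a Gaussian vector. Then Prop.~\ref{prop:escape}, applied to a constant sequence, replaces \eqref{eq:greedy} in the proof, and (iii) holds almost surely with $40$ in place of $4$.

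\subsection{Convergence Rates}

Exact critical points are not needed. Fix a number $K\ge2R\sqrt{r_*}+\mu R^3/\lambda$; upper bounds on $r_*$ and $\mu$ suffice to choose it.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm 2.} Start from the empty matrix and $\tau=\ell(0)$. Repeat:
\begin{enumerate}
\item Take GD steps until $K\|\nabla g(Z)\|_F\le\tau$.
\item If $\theta(Z)^2>4L\tau$, append the column $z$ of \eqref{eq:greedy}. Otherwise replace $\tau$ by $\tau/2$.
\end{enumerate}}}
\medskip

\begin{theorem}[Global Iteration Bound]\label{thm:rate}
Assume growth $\mu>0$ at $W_*$ up to rank $r=\lceil8\kappa r_*\rceil$, and let $M=2\kappa r_*+1$. Algorithm 2 never uses more than $r$ columns. For every $0<\eps\le\ell(0)$, it reaches $g(Z)\le f_*+\eps$ within
\[
\frac{16M^2K^2}{\gamma\,\eps}\ \text{ GD steps}
\qquad\text{and}\qquad
r+2+\log_2\frac{M\ell(0)}{\eps}\ \text{ leading singular pair computations.}
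\]
\end{theorem}

The rates in \cite{csp} depend on an unknown Kurdyka--{\L}ojasiewicz exponent and describe the approach to one critical point. Theorem~\ref{thm:rate} bounds the entire run, is deterministic, and does not use that inequality.

\section{A Worst Case Example}\label{sec:example}

The dependence on $\kappa$ and $r_*$ in Theorem~\ref{thm:meta} cannot be improved, even for quadratic losses.

\begin{theorem}[Lower Bound on the Stopping Rank]\label{thm:lower}
Let $\lambda>0$, $\kappa\ge125$ and $s\ge1$, and put $p=\lfloor\kappa-4\kappa^{2/3}\rfloor$ and $n=m=(p+1)s$. There is a quadratic loss, with Hessian eigenvalues in $[1,\kappa]$, for which $r_*=s$ and the following holds. Algorithm 1, using the column in \eqref{eq:greedy} and GD, does not stop at any width $k\le ps$. Moreover, the Hessian of $g_{\lambda,k}$ at $Z_k$ is positive semidefinite for all these $k$.
\end{theorem}

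Thus the worst case stopping rank lies between $(1-o(1))\kappa r_*$ and $\lceil4\kappa r_*\rceil$ as $\kappa\to\infty$, and requiring second order criticality in Step 3 would not change this. For $s=1$ the algorithm needs at least $\min(n,m)$ columns to find a solution of rank one.

\section{Conclusions}

A benign landscape for the factorized problem requires a width of order $\kappa^2r_*$. We have shown that a width of order $\kappa r_*$ is enough to solve it, provided that the columns become active one at a time. This can be arranged by appending them, as the meta-algorithm does, or through the initial scales in ordinary GD. For the meta-algorithm the order is optimal. It remains open to find the best constants, to quantify the scales in Theorem~\ref{thm:gd}, and to determine the width that GD needs when all columns start at the same scale.

\appendix
\section*{Appendix}

\section{Auxiliary Results}

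The facts in this section are standard. We first record three identities. For $Z,Z'$ of any widths, the definitions give
\begin{equation}\label{eq:expand}
g(Z')-g(Z)=\tfrac12\ip{S(Z)}{Z'Z'^\top-ZZ^\top}+D(W(Z'),W(Z)).
\end{equation}
Next let $Y,Y'$ have the same width. Let $S,S'$ be matrices of the form $S(\cdot)$, with upper right blocks $G,G'$. Put $\hat Y=(Y+Y')/2$ and $\hat S=(S+S')/2$. Then
\begin{align}
SY-S'Y'&=\hat S(Y-Y')+(S-S')\hat Y,\label{eq:mid1}\\
\ip{(S-S')\hat Y}{Y-Y'}&=\tfrac12\ip{S-S'}{YY^\top-Y'Y'^\top}=\ip{G-G'}{W(Y)-W(Y')}.\label{eq:mid2}
\end{align}
Note also that $\|S-S'\|=\|G-G'\|$.

\begin{lemma}[Cocoercivity in the Operator Norm]\label{lem:coco}
Let $G=\nabla\ell(W)$ and $G'=\nabla\ell(W')$. Then
\[
D(W',W)\ge\frac{\|G'-G\|^2}{2L},\qquad
\ip{G'-G}{W'-W}\ge\frac{\|G'-G\|^2}{L},
\]
and $\|G'-G\|\le L\|W'-W\|_*$.
\end{lemma}

\begin{proof}
The function $D(\cdot,W)$ is nonnegative, differs from $\ell$ by an affine function, and has gradient $G'-G$ at $W'$. By \eqref{eq:smooth}, a step from $W'$ along the leading singular pair of $G'-G$ lowers it by at least $\|G'-G\|^2/(2L)$. This proves the first inequality. Adding the same inequality with $W$ and $W'$ exchanged gives the second. The third follows from the second by duality of the operator and trace norms.
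\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Every GD sequence, of any width, satisfies $\|Z_t\|_F\le R/2$, $\gamma\|S(Z_t)\|\le0.01$, and
\begin{align}
g(Z_{t+1})&\le g(Z_t)-\frac{0.995}{\gamma}\|Z_{t+1}-Z_t\|_F^2,\label{eq:descent}\\
\|S(Z_{t+1})-S(Z_t)\|&\le LR\,\|Z_{t+1}-Z_t\|_F.\label{eq:Slip}
\end{align}
Its accumulation points are critical. If $\ell$ is real analytic or semi-algebraic, then $\sum_t\|Z_{t+1}-Z_t\|_F<\infty$.
\end{lemma}

\begin{proof}
On the ball $\|Z\|_F\le R$ we have $\|W(Z)\|_*\le R^2/2$ and $\|W(Z)-W(Z')\|_*\le R\|Z-Z'\|_F$. By Lemma~\ref{lem:coco}, on this ball $S$ is $LR$-Lipschitz and $\|S(Z)\|\le\lambda+\|\nabla\ell(0)\|+LR^2/2$. By \eqref{eq:mid1}, $\nabla g$ is $\Lambda$-Lipschitz there.

If $g(Z_t)<2\ell(0)$, then $\|Z_t\|_F\le R/2$ because $\ell\ge0$. So $Z_{t+1}=(I-\gamma S(Z_t))Z_t$ lies in the ball, and the usual descent estimate gives \eqref{eq:descent}. The bounds follow by induction. Summing \eqref{eq:descent} shows that $\nabla g(Z_t)\to0$.

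For the last claim we use \cite[Thm.~2.9]{abs} in the following form. Let $g$ be a $C^1$ function with the Kurdyka--{\L}ojasiewicz property, for instance an analytic or semi-algebraic one. Then a bounded sequence has finite length if, for some $a,b>0$, it satisfies $g(Z_{t+1})\le g(Z_t)-a\|Z_{t+1}-Z_t\|_F^2$ and $\|\nabla g(Z_{t+1})\|_F\le b\|Z_{t+1}-Z_t\|_F$. Here we can take $a=0.995/\gamma$ and $b=\Lambda+1/\gamma$.
\end{proof}

\section{Proofs}

\subsection*{Proof of Proposition \ref{prop:gap}}

Write $W=W(Z)$, $S=S(Z)$, $\theta=\theta(Z)$ and $\eta=\|SZ\|_F$, so that $S\succeq-\theta I$. Take a singular value decomposition $V=\sum_i\sigma_iu_iv_i^\top$ and set
\[
y_i=\frac1{\sqrt2}\binom{u_i}{v_i},\qquad X=\sum_i2\sigma_iy_iy_i^\top,\qquad
\Gamma=\tfrac12\ip{S}{ZZ^\top-X}.
\]
The $y_i$ are orthonormal, and $X$ has trace $2\|V\|_*$ and upper right block $V$. Hence
\begin{equation}\label{eq:gamma}
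g(Z)-\fla(V)=\Gamma-D(V,W).
\end{equation}
We claim that, for every $\nu\ge0$,
\begin{equation}\label{eq:claim}
\Gamma-\frac\nu2\|W-V\|_F^2\le\sum_i\Big(\theta\sigma_i-\frac\nu2\sigma_i^2\Big)_+
+\eta\Big(\frac{\|Z\|_F}2+2\sum_i\sqrt{\sigma_i}+\frac{\nu\|Z\|_F^3}{8\lambda}\Big).
\end{equation}

We first compare $W-V$ with $F=X-ZZ^\top$, by a familiar balancing computation (see e.g.\ \cite{gjz}). Let $J=\diag(I_n,-I_m)$. Since $y_i^\top Jy_j=0$ for all $i,j$, and $JXJ\succeq0$,
\[
\|F\|_F^2-4\|W-V\|_F^2=\tr(JFJF)=\|Z^\top JZ\|_F^2-2\ip{JXJ}{ZZ^\top}\le\|Z^\top JZ\|_F^2 .
\]
The identity $JS+SJ=2\lambda J$ gives $\|Z^\top JZ\|_F\le\eta\|Z\|_F/\lambda$. Also $\|Z^\top JZ\|_F\le\|Z\|_F^2$. With $e_i=Fy_i$ we obtain
\[
\|W-V\|_F^2\ge\frac14\sum_i|e_i|^2-\frac{\eta\|Z\|_F^3}{4\lambda}.
\]
Moreover $\Gamma\le\eta\|Z\|_F/2-\sum_i\sigma_iy_i^\top Sy_i$. So \eqref{eq:claim} follows if, for each index $i$ (which we now omit),
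\begin{equation}\label{eq:each}
-\sigma y^\top Sy-\frac\nu8|e|^2\le\Big(\theta\sigma-\frac\nu2\sigma^2\Big)_++2\eta\sqrt\sigma .
\end{equation}
If $|e|\ge2\sigma$, this follows from $S\succeq-\theta I$. Suppose that $|e|<2\sigma$. Since $ZZ^\top y=2\sigma y-e$, we have $|Z^\top y|^2\le4\sigma$ and
\[
|4\sigma^2y^\top Sy-e^\top Se|=|(2\sigma y+e)^\top SZZ^\top y|\le8\eta\sigma^{3/2}.
\]
Thus $-\sigma y^\top Sy\le\theta|e|^2/(4\sigma)+2\eta\sqrt\sigma$. The left side of \eqref{eq:each} is then at most
\[
\frac{|e|^2}{4\sigma^2}\Big(\theta\sigma-\frac\nu2\sigma^2\Big)+2\eta\sqrt\sigma,
\]
and the first factor lies in $[0,1]$. This proves \eqref{eq:each} and \eqref{eq:claim}.

The growth condition applies to $W$, since $\rank(W)\le r$ and $\fla(W)\le g(Z)\le\ell(0)$. Also $\|Z\|_F\le R$. Under (G1), the proposition follows from \eqref{eq:gamma} and \eqref{eq:claim} with $\nu=\mu$. Under (G2), the number $\Delta=g(Z)-f_*$ satisfies $2\mu\|W-V\|_F^2\le\Delta\le\Gamma$. Therefore
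\[
\Delta=2\Delta-\Delta\le2\big(\Gamma-\mu\|W-V\|_F^2\big).
\]
Apply \eqref{eq:claim} with $\nu=2\mu$, and note that $2(\theta\sigma_i-\mu\sigma_i^2)=\theta\beta_i-\frac\mu2\beta_i^2$ for $\beta_i=2\sigma_i$. \qed

\subsection*{Proof of Proposition \ref{prop:count}}

The function $\psi$ vanishes on $[0,\mu\beta_s/2]$ and maps $(\mu\beta_s/2,\infty)$ increasingly onto $(0,\infty)$. Let $\phi$ be the inverse of this map. Away from its breakpoints, $\psi'(t)$ is the sum of those $\beta_i$ with $\mu\beta_i/2<t$. Hence
\[
\int_{\psi(\vartheta)}^\infty\frac{dx}{\phi(x)^2}
=\int_\vartheta^\infty\frac{\psi'(t)}{t^2}\,dt
=\sum_i\frac{\beta_i}{\max(\vartheta,\mu\beta_i/2)}
=\sum_i\min\Big(\frac{\beta_i}\vartheta,\frac2\mu\Big)\le cr .
\]
Suppose that $\Delta_r>\psi(\vartheta)$. Then all $\Delta_k$ and $\theta_k$ are positive. For $x\in[\Delta_{k+1},\Delta_k]$ we have $\phi(x)\le\phi(\Delta_k)\le\theta_k$. This interval has length at least $c\theta_k^2$, so it contributes at least $c$ to the first integral. The $r$ intervals together contribute at least $cr$, and $(\Delta_0,\infty)$ contributes a further positive amount. This is a contradiction. The last assertion is the case $\vartheta=0$. \qed

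\subsection*{Proof of Proposition \ref{prop:escape}}

Let $\bar S_t=S(\bar Z_t)$ and $\bar S=S(\bar Z)$. Then $\bar S\bar Z=0$, and the least eigenvalue of $\bar S$ is $-\theta$. By \eqref{eq:Slip} there is $t_1$ with
\begin{equation}\label{eq:tail}
\sum_{t\ge t_1}\|\bar S_{t+1}-\bar S_t\|\le0.005\,\theta .
\end{equation}
In particular $\|\bar S_t-\bar S\|\le0.005\,\theta$ for $t\ge t_1$. For $z\ne0$ define $\rho_t(z)=-z^\top\bar S_tz/|z|^2$.

\medskip
\noindent\emph{Step 1: a perturbed power step.} Suppose that $\|S'-\bar S_t\|\le\eps\le\rho_t(z)$ and $z'=(I-\gamma S')z$. We claim that
\begin{equation}\label{eq:power}
\begin{aligned}
|z'|&\ge\big(1+\gamma(\rho_t(z)-\eps)\big)|z|,\\
\rho_{t+1}(z')&\ge\rho_t(z)-1.01\,\gamma\eps^2-\|\bar S_{t+1}-\bar S_t\| .
\end{aligned}
\end{equation}
Normalize $|z|=1$, and put $\rho=\rho_t(z)$, $H=-\bar S_t-\rho I$ and $c=1+\gamma\rho\in[1,1.01]$. Then $z^\top Hz=0$, and $z'=cz+\gamma w$ with $|w-Hz|\le\eps$. So $|z'|\ge z^\top z'\ge c-\gamma\eps\ge1$, which gives the first inequality. Since $\gamma\|H\|\le c$,
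\[
z'^\top Hz'=2c\gamma\,w^\top Hz+\gamma^2w^\top Hw
\ge2c\gamma(|w|^2-\eps|w|)-c\gamma|w|^2\ge-c\gamma\eps^2 .
\]
Dividing by $|z'|^2\ge1$ gives $\rho_t(z')\ge\rho-c\gamma\eps^2$, and the second inequality follows.

\medskip
\noindent\emph{Step 2: the subspace $E$.} For $\xi\in\R^{n+m}$ let $\zeta_0=\xi$ and $\zeta_{t+1}=(I-\gamma\bar S_t)\zeta_t$. Each map $\xi\mapsto\zeta_t$ is linear and invertible. Let $E$ be the subspace of those $\xi$ for which $(1+0.98\gamma\theta)^{-t}\zeta_t$ is bounded.

Choose $\xi$ so that $\zeta_{t_1}$ is an eigenvector of $\bar S$ with eigenvalue $-\theta$. By \eqref{eq:tail}, and \eqref{eq:power} with $\eps=0$, we have $\rho_t(\zeta_t)\ge0.99\theta$ and $|\zeta_{t+1}|\ge(1+0.99\gamma\theta)|\zeta_t|$ for all $t\ge t_1$. So $E$ is proper.

Now fix any $\xi\notin E$. For some $t\ge t_1$ we have $|\zeta_{t+1}|>(1+0.98\gamma\theta)|\zeta_t|$. Put $p_j=\zeta_t^\top(I-\gamma\bar S_t)^j\zeta_t$. As $I-\gamma\bar S_t\succ0$, the Cauchy--Schwarz inequality gives $p_3/p_2\ge p_2/p_1\ge p_1/p_0$. Therefore
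\[
1+\gamma\rho_t(\zeta_{t+1})=p_3/p_2\ge\sqrt{p_2/p_0}>1+0.98\gamma\theta .
\]
Set $t_0=t+1$. By \eqref{eq:tail} and \eqref{eq:power},
\begin{equation}\label{eq:aligned}
\rho_{t_0}(\zeta_{t_0})>0.975\,\theta,\qquad \rho_t(\zeta_t)>0.97\,\theta\quad\text{for all }t\ge t_0 .
\end{equation}

\medskip
\noindent\emph{Step 3: a stopping time.} From now on $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$. For small $\alpha$ we have $g(Z_0)<2\ell(0)$, so Lemma~\ref{lem:descent} applies. Write $Z_t=[Y_t\ z_t]$ and $S_t=S(Z_t)$, and define
\[
U_t=Y_t-\bar Z_t,\qquad d_t=\tfrac12\|U_t\|_F^2,\qquad a_t=\tfrac12|z_t|^2,\qquad \eps_t=\|S_t-\bar S_t\| .
\]
We have $z_{t+1}=(I-\gamma S_t)z_t$, so $z_t\ne0$. Also $W(Z_t)=W(Y_t)+W(z_t)$ with $\|W(z_t)\|_*\le a_t$. By Lemma~\ref{lem:coco} and induction, for each fixed $t$,
\begin{equation}\label{eq:fixedt}
U_t=O(\alpha^2),\qquad \eps_t=O(\alpha^2),\qquad z_t=\alpha\zeta_t+O(\alpha^3).
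\end{equation}
Let $T$ be the first $t\ge t_0$ at which one of the conditions
\begin{equation}\label{eq:good}
\eps_t\le\theta/4,\qquad \rho_t(z_t)\ge0.95\,\theta
\end{equation}
fails. By \eqref{eq:aligned} and \eqref{eq:fixedt}, $T\to\infty$ as $\alpha\to0$. For $t_0\le t<T$, \eqref{eq:power} gives
\begin{equation}\label{eq:grow}
|z_{t+1}|\ge(1+0.7\gamma\theta)|z_t| .
\end{equation}
The iterates are bounded, so $T$ is finite.

For the same $t$, \eqref{eq:descent}, \eqref{eq:grow} and $|z_{t+1}|\le1.01|z_t|$ give
\[
g(Z_t)-g(Z_{t+1})\ge\frac{0.995}\gamma(|z_{t+1}|-|z_t|)^2
\ge\frac{0.995\cdot0.7}{1.005}\,\theta(a_{t+1}-a_t)\ge0.69\,\theta(a_{t+1}-a_t).
\]
Sum this from a fixed time $t'\ge t_0$ to $T-1$. As $\alpha\to0$ we have $a_{t'}\to0$ and $g(Z_{t'})\to g(\bar Z_{t'})$. Since $t'$ can be arbitrarily large,
\begin{equation}\label{eq:gain}
g(Z_T)\le g(\bar Z)-0.69\,\theta a_T+o(1).
\end{equation}
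It remains to bound $a_T$ from below.

\medskip
\noindent\emph{Step 4: the old columns move little.} Let $t_0\le t<T$, $\hat S=(S_t+\bar S_t)/2$ and $\hat Y=(Y_t+\bar Z_t)/2$. By \eqref{eq:mid1},
\[
U_{t+1}=U_t-\gamma\hat SU_t-\gamma(S_t-\bar S_t)\hat Y .
\]
By \eqref{eq:mid2}, Lemma~\ref{lem:coco} and $W(Y_t)=W(Z_t)-W(z_t)$,
\[
\ip{(S_t-\bar S_t)\hat Y}{U_t}\ge\eps_t^2/L-\eps_ta_t .
\]
Expanding the square, we obtain
\[
d_{t+1}\le d_t+\gamma\ip{(-\hat S+\gamma\hat S^2)U_t}{U_t}
+\gamma\big(\eps_ta_t-\eps_t^2/L\big)+\gamma^2R^2\eps_t^2 .
\]
By \eqref{eq:tail} and \eqref{eq:good} we have $\hat S\succeq-1.13\,\theta I$. Since $\gamma\|\hat S\|\le0.01$, it follows that $-\hat S+\gamma\hat S^2\preceq1.15\,\theta I$. We also have $\eps_ta_t\le\eps_t^2/(2L)+La_t^2/2$, and $\gamma R^2\le1/(200L)$ by \eqref{eq:step}. Thus
\[
d_{t+1}+\frac{0.49\gamma}L\eps_t^2\le(1+2.3\gamma\theta)d_t+\frac{\gamma L}2a_t^2 .
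\]
The quantity
\[
h_t=d_t+\frac{0.49\gamma}L\sum_{j=t_0}^{t-1}\eps_j^2
\]
therefore satisfies $h_{t+1}\le(1+2.3\gamma\theta)h_t+\gamma La_t^2/2$. On the other hand, $a_{t+1}^2\ge(1+2.8\gamma\theta)a_t^2$ by \eqref{eq:grow}. Dividing,
\[
\frac{h_{t+1}}{a_{t+1}^2}-\frac L\theta\le
\frac{1+2.3\gamma\theta}{1+2.8\gamma\theta}\Big(\frac{h_t}{a_t^2}-\frac L\theta\Big).
\]
By \eqref{eq:fixedt}, $h_{t_0}/a_{t_0}^2=O(1)$. Since $T\to\infty$ and $a_T$ is bounded, we conclude that
\begin{equation}\label{eq:h}
h_T\le\frac L\theta a_T^2+o(1).
\end{equation}

\medskip
\noindent\emph{Step 5: the new column becomes large.} Suppose that $a_T\le0.075\,\theta/L$ along a sequence $\alpha\to0$. Then $h_T\le0.005625\,\theta/L+o(1)$ by \eqref{eq:h}. We show that both conditions in \eqref{eq:good} still hold at time $T$.

First, $\gamma\sum_{j=t_0}^{T-1}\eps_j^2\le0.0115\,\theta+o(1)$. By \eqref{eq:power}, \eqref{eq:tail} and \eqref{eq:aligned},
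\[
\rho_T(z_T)\ge(0.975-0.005-0.012)\theta-o(1)>0.95\,\theta
\]
for small $\alpha$.

Second, let $N=Z_T-[\bar Z\ 0]$. Since $\bar Z_T\to\bar Z$, we have $\frac12\|N\|_F^2=d_T+a_T+o(1)$ and $\|S_T-\bar S\|=\eps_T+o(1)$. By \eqref{eq:expand}, the relation $\bar S\bar Z=0$, and Lemma~\ref{lem:coco},
\[
g(Z_T)-g(\bar Z)\ge\tfrac12\ip{\bar SN}{N}+\frac{\|S_T-\bar S\|^2}{2L}
\ge-\theta(d_T+a_T)+\frac{\eps_T^2}{2L}-o(1).
\]
Combining this with \eqref{eq:gain},
\[
\eps_T^2\le2L\theta\,(0.31\,a_T+d_T)+o(1)\le0.058\,\theta^2+o(1)<\theta^2/16
\]
for small $\alpha$. This contradicts the definition of $T$.

Hence $a_T>0.075\,\theta/L$ for all small $\alpha$. By \eqref{eq:gain}, $g(Z_T)\le g(\bar Z)-0.05175\,\theta^2/L+o(1)$. The values $g(Z_t)$ are nonincreasing and $0.05175>1/20$, so the proposition follows. \qed

\subsection*{Proof of Theorem \ref{thm:gd}}

Let $\psi$ be the function \eqref{eq:psi} for $V=W_*$. We first show that there are no critical values just above $f_*$. Suppose that $Z$ is critical, has at most $r$ columns, and satisfies $f_*<g(Z)\le\ell(0)$. Prop.~\ref{prop:gap} gives $\psi(\theta(Z))>0$, so $\theta(Z)>\mu\beta_{r_*}/2$. By \eqref{eq:greedy}, $g(Z)-f_*>\mu^2\beta_{r_*}^2/(8L)$. Thus at widths up to $r$ there is no critical value in $(f_*,f_*+\eps_0)$, where
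\[
\eps_0=\min\big(\ell(0)-f_*,\ \mu^2\beta_{r_*}^2/(8L)\big)>0 .
\]

For $0\le k\le r$, consider the GD sequence of width $k$ started at $[\alpha_1\xi_1\cdots\alpha_k\xi_k]$. If its initial value is below $2\ell(0)$, it has finite length and converges to a critical point $Z^{(k)}$, by Lemma~\ref{lem:descent}. For $k\ge1$, let $\mathcal E_k$ be the event that for every $1\le j\le k$ the initial value at width $j$ is below $2\ell(0)$ and
\begin{equation}\label{eq:stage}
g(Z^{(j)})\le g(Z^{(j-1)})-\frac{\theta(Z^{(j-1)})^2}{20L}.
\end{equation}
Let $\mathcal E_0$ be the sure event. These events are measurable, because $Z^{(j)}$ is a pointwise limit of continuous functions of the initial point.

Fix $\alpha_1,\dots,\alpha_{k-1}$ and an outcome of $\xi_1,\dots,\xi_{k-1}$ in $\mathcal E_{k-1}$. We claim that, for almost every $\xi_k$, the event $\mathcal E_k$ holds for all sufficiently small $\alpha_k$. The condition on the initial value holds by continuity. If $\theta(Z^{(k-1)})>0$, then \eqref{eq:stage} for $j=k$ is Prop.~\ref{prop:escape}. If $\theta(Z^{(k-1)})=0$, then $g(Z^{(k-1)})=f_*$ by Prop.~\ref{prop:gap}. So the sequence of width $k-1$ has value below $f_*+\eps_0$ at some finite time. By continuity, the same is true at width $k$ when $\alpha_k$ is small. Then $g(Z^{(k)})=f_*$, and \eqref{eq:stage} holds again. This proves the claim.

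By dominated convergence, $\Pr(\mathcal E_{k-1}\setminus\mathcal E_k)\to0$ as $\alpha_k\to0$. Choose $\bar\alpha_k(\alpha_1,\dots,\alpha_{k-1})$ so that this probability is at most $\delta/r$ whenever $\alpha_k\le\bar\alpha_k$. Then $\Pr(\mathcal E_r)\ge1-\delta$.

On $\mathcal E_r$ all the values $g(Z^{(k)})$ are at most $\ell(0)$. By Prop.~\ref{prop:gap} and \eqref{eq:stage}, Prop.~\ref{prop:count} applies with $\Delta_k=g(Z^{(k)})-f_*$, $\theta_k=\theta(Z^{(k)})$ and $c=1/(20L)$. Since $cr\ge2r_*/\mu$, we obtain $f_*\le\fla(W(Z^{(r)}))\le g(Z^{(r)})\le f_*$. \qed

\subsection*{Proof of Theorem \ref{thm:meta}}

Put $\Delta_k=g(Z_k)-\fla(V)$ and $\theta_k=\theta(Z_k)$. Each $Z_k$ is critical, has at most $k$ columns, and has value at most $\ell(0)$. So $\Delta_k\le\psi(\theta_k)$ for $k\le r$, by Prop.~\ref{prop:gap}. By \eqref{eq:greedy}, $\Delta_{k+1}\le\Delta_k-\theta_k^2/(2L)$. This also holds after the algorithm has stopped, since then $\theta_k=0$.

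Prop.~\ref{prop:count} with $c=1/(2L)$ gives (i) and (ii). For (iii), apply (ii) with $r$ replaced by $k=\lceil4\kappa r_*\rceil$. It gives $g(Z_k)=f_*$, and then $\theta(Z_k)=0$ by \eqref{eq:greedy}. \qed

\subsection*{Proof of Theorem \ref{thm:rate}}

Since $\|W_*\|_*\le\ell(0)/\lambda=R^2/16$, the Cauchy--Schwarz inequality gives $K_{W_*}\le K$. The value of $g$ never increases during the run. So, whenever Step 2 is reached at width at most $r$, Prop.~\ref{prop:gap} gives
\begin{equation}\label{eq:check}
g(Z)-f_*\le\psi(\theta(Z))+\tau .
\end{equation}

Suppose that a column is appended at each of the widths $k=0,\dots,r$. Let $Z^{(k)}$ be the point at which this happens, $\theta_k$ its excess, and
\[
\Delta_k=g(Z^{(k)})-f_*-\frac{\theta_k^2}{4L}.
\]
The test in Step 2 and \eqref{eq:check} give $\Delta_k\le\psi(\theta_k)$. By \eqref{eq:greedy}, $\Delta_{k+1}\le\Delta_k-\theta_k^2/(4L)$ and $\Delta_r\ge\theta_r^2/(4L)>0$. This contradicts Prop.~\ref{prop:count} with $c=1/(4L)$. So the width never exceeds $r$.

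Call a \emph{phase} the part of the run with a given value of $\tau$. When a phase ends, $\theta(Z)^2\le4L\tau$. Since $\psi(\theta)\le r_*\theta^2/(2\mu)$, \eqref{eq:check} then gives $g(Z)-f_*\le M\tau$. Each phase therefore starts with a gap of at most $2M\tau$. This includes the first phase, where the gap is at most $\ell(0)=\tau$. Each GD step in the phase lowers $g$ by at least $\gamma\tau^2/(2K^2)$, so the phase has at most $4MK^2/(\gamma\tau)$ such steps.

Accuracy $\eps$ is reached by the end of the first phase with $\tau\le\eps/M$, and in that phase $\tau>\eps/(2M)$. Summing the geometric series gives at most $16M^2K^2/(\gamma\eps)$ GD steps. There are at most $2+\log_2(M\ell(0)/\eps)$ phases up to this point. Each singular pair computation either ends a phase or adds a column, which gives the second bound. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

We use a Hessian that is a rank one perturbation of a multiple of the identity, a common device in counterexamples for sparse and low rank recovery.

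\medskip
\noindent\emph{One block.} Let $h=\kappa^{2/3}$ and $w_j=1/(j+h)$ for $1\le j\le p$. Let $w=(-1,w_1,\dots,w_p)\in\R^{p+1}$, with coordinates indexed from $0$, and let $e_0,\dots,e_p$ be the standard basis. Define
\[
q_0(x)=\frac\kappa2|x-e_0|^2-\frac{\kappa-1}{2|w|^2}\ip{w}{x-e_0}^2,
\qquad b_k=\frac{|w|^2}{\kappa-1}+\sum_{j=k+1}^pw_j^2 .
\]
The Hessian of $q_0$ has eigenvalues $1$ and $\kappa$. At $x^{(k)}=(1+b_k)^{-1}\sum_{j=1}^kw_je_j$, substitution gives
\begin{equation}\label{eq:grad}
-\nabla q_0(x^{(k)})=\frac{\kappa}{1+b_k}\Big(b_ke_0+\sum_{j=k+1}^pw_je_j\Big).
\end{equation}
In particular, $x^{(k)}$ minimizes $q_0$ on the span of $e_1,\dots,e_k$.

We claim that $b_k<w_{k+1}$ for $k<p$. Comparison with an integral gives $|w|^2\le1+1/h$ and
\[
b_k-w_{k+1}\le\frac{1+1/h}{\kappa-1}+\frac1{h^2}-\frac1{p+h}.
\]
With $\omega=\kappa^{-1/3}\le1/5$ we have $p+h\le\kappa(1-3\omega)$. So the right side is at most
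\[
\frac1\kappa\Big(\frac{1+\omega^2}{1-\omega^3}+\omega-(1+3\omega)\Big)<0 .
\]
Thus, for $k<p$, the unique largest entry of \eqref{eq:grad} is in position $k+1$ and equals $\vartheta_k=\kappa w_{k+1}/(1+b_k)$. For $1\le k<p$,
\[
\frac{1+b_{k-1}}{1+b_k}\le1+w_k^2<1+w_k=\frac{w_k}{w_{k+1}} .
\]
Together with $w_p>b_{p-1}>b_p$, this gives
\[
\vartheta_0>\dots>\vartheta_{p-1}>\vartheta_p:=\frac{\kappa b_p}{1+b_p}>0 .
\]

\medskip
\noindent\emph{The loss.} Choose $t_1,\dots,t_s$ close to $1$ so that the numbers $t_a\vartheta_k$ with $k<p$ are distinct and all exceed $\max_at_a\vartheta_p$. Split the diagonal of $W$ into blocks $x^1,\dots,x^s\in\R^{p+1}$, and let
\[
q(W)=\sum_{a=1}^st_a^2\,q_0(x^a/t_a)+\frac\kappa2\sum_{i\ne j}W_{ij}^2,
\qquad \ell(W)=q(W)-\lambda\tr W+C,
\]
with $C$ large enough that $\ell\ge0$. The Hessian eigenvalues lie in $[1,\kappa]$. Since $\|W\|_*\ge\tr W$, the unique minimizer of $\fla$ is the diagonal matrix with blocks $t_ae_0$, which has rank $s$. The factorized objective is
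\[
g(Z)=q(AB^\top)+\tfrac\lambda2\|A-B\|_F^2+C .
\]

\medskip
\noindent\emph{The run.} We show by induction on $k\le ps$ that $Z_k$ has the following form. The factors satisfy $A=B$, their columns are nonzero multiples of distinct coordinate vectors, and the diagonal of $AB^\top$ has blocks $t_ax^{(k_a)}$ with $\sum_ak_a=k$. Call the coordinates used by the columns \emph{active}. The empty matrix has this form.

At such a point, $-\nabla\ell=\lambda I-\nabla q$ is diagonal with positive entries. So the excess is $\max_at_a\vartheta_{k_a}>0$, and the algorithm does not stop. If $k<ps$, the largest diagonal entry is unique, and it is in position $k_a+1$ of a block with $k_a<p$. Step 2 appends the same multiple of this coordinate vector to $A$ and to $B$.

GD then keeps $A=B$, and multiplies the column of each active coordinate $j$ by the positive number $1-\gamma(\nabla q)_{jj}$. It converges to a critical point by Lemma~\ref{lem:descent}. At the limit, $(\nabla q)_{jj}=0$ if that column is nonzero. If it is zero, then $(\nabla q)_{jj}\ge0$, since otherwise the column would eventually grow. The limit therefore minimizes $q$ over the nonnegative diagonal matrices supported on the active coordinates. By \eqref{eq:grad}, this minimizer is obtained by increasing $k_a$ by one. This completes the induction.

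\medskip
\noindent\emph{The Hessian.} The excess decreases along the run, because the $\vartheta_k$ decrease. The active diagonal entry in position $j$ of block $a$ equals $t_aw_j/(1+b_{k_a})\ge t_a\vartheta_{j-1}/\kappa$, and $t_a\vartheta_{j-1}$ was the excess when it became active. So, with $W=W(Z_k)$ and $\theta=\theta(Z_k)$, every active coordinate $j$ satisfies $\kappa W_{jj}\ge\theta$.

Index the columns by their active coordinates. The second derivative of $g$ at $Z_k$ in a direction $(P,Q)$ is
\[
\nabla^2q[H,H]+2\ip{\nabla q(W)}{PQ^\top}+\lambda\|P-Q\|_F^2,\qquad H=PB^\top+AQ^\top .
\]
For $i$ inactive and $j$ active, $H_{ij}^2=W_{jj}P_{ij}^2$ and $H_{ji}^2=W_{jj}Q_{ij}^2$. The diagonal matrix $\nabla q(W)$ vanishes on the active coordinates and has norm $\theta$. The second derivative is therefore at least
\[
\sum_{i\text{ inactive}}\ \sum_{j\text{ active}}(\kappa W_{jj}-\theta)(P_{ij}^2+Q_{ij}^2)\ \ge\ 0,
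\]
as claimed. \qed

\end{document}
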